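# The Exact Worst-Case Exponents of Online Regularized Learning in RKHS Under Two-Sided Persistence of Excitation

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how much non-i.i.d. data can slow down the last iterate of the online regularized learning algorithm in a reproducing kernel Hilbert space (RKHS). The noise is a martingale difference sequence with bounded variance, and the conditional covariance operators, averaged over windows of fixed length, lie between $R$ and $\kappa R$. Neither mixing nor slow drift is assumed. Let $\theta=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. For targets of regularity $r\in(\theta/2,1]$, a suitable tuning gives mean-square $L^2$ error at most $n^{-(2r-\theta)/(2r+1)+o(1)}$. For independent data and eigenvalues of order $j^{-b}$, $b>1$, the denominator improves to $\max\{1,2r,2r-\theta+1/b\}$. For every $\kappa>1$ and $b>1$, we construct a Mercer kernel on which no deterministic tuning obeying the usual step-size restriction improves either exponent in the worst case. For periodic Sobolev kernels, arbitrarily small fluctuations of the input density push the worst-case exponent strictly below the i.i.d. one, and can make the error unbounded for Hölder continuous targets.**

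## I. INTRODUCTION

Online regularized learning estimates a regression function in an RKHS by taking one gradient step per observation. For independent and identically distributed (i.i.d.) data, such algorithms are well understood ([1]-[4]). For targets of regularity $r\in[1/2,1]$, Tarrès and Yao [3] obtained the squared $L^2$ error $n^{-2r/(2r+1)}$, up to logarithms. If the covariance eigenvalues decay like $j^{-b}$, the minimax exponent is $2r/(2r+1/b)$ ([5]).

Much less is known for other data streams. Smale and Zhou [6] and Hu and Zhou [7] derived rates for independent data whose distributions converge fast enough. Zhang and Li [8] studied dependent and non-stationary streams through an eigenvalue-wise persistence of excitation (P.E.) condition. Chen, Li and Zhang [9] proved consistency under an excitation condition in the operator order. Both [8] and [9] require a slowly drifting regularization path. A motivation stated in [8] is that non-i.i.d. data destabilize the error and degrade performance. These works leave open whether this happens for well excited data and, if so, by how much.

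Neighbouring results suggest that only constants should suffer. In finite dimension, conditional excitation yields exponential stability ([10]), and stochastic gradient descent with dependent data can match its i.i.d. guarantees ([11]). For batch kernel ridge regression, a fixed covariate shift with bounded density ratio leaves the exponent unchanged ([12]).

In this paper, we show that in infinite dimension the exponent itself changes, and we compute it. When the windowed covariance operators stay within a ratio $\kappa$, the loss is governed by

$$\theta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

The cause is the accumulation of the eigenvalues at zero. Changing covariances can pass error from slowly learned directions to quickly learned ones, and each scale crossed multiplies the error by a fixed factor. We prove upper bounds for every bounded Mercer kernel, both for dependent and for independent streams. We match them on a specially constructed kernel with prescribed eigenvalues. For periodic Sobolev kernels, we show that the loss is positive, although we do not find its exact value.

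The upper bounds use a Tikhonov functional whose parameter is set by the time remaining until the horizon. Combining a quadratic functional with a sector bound is standard in robust control (see [13]), and the geometric gain schedule for independent data follows [14]. The lower bounds use a self-similar error trajectory. The device of prescribing a solution and then finding symmetric coefficients for it appears in the work of Fackler [15] on non-autonomous evolution equations, and self-similar counterexamples for such equations are given in [16]. Bursts of error are known to arise from a lack of excitation ([17]) and from resonance with momentum ([18]). Neither cause is present here.

Notation and symbols: For self-adjoint operators, $A\le B$ means that $B-A$ is positive. We write $g\otimes g'$ for the operator $f\mapsto\langle f,g'\rangle g$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the horizon $n$, the stream or the target. In lower bounds they are also independent of the tuning. The notation $u_j\asymp u'_j$ means $cu'_j\le u_j\le Cu'_j$.

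## II. ONLINE REGULARIZED LEARNING IN RKHS

### A. Reproducing Kernel Hilbert Space

Let $K$ be a Mercer kernel on a Borel set $\mathscr X\subseteq\mathbb R^d$, and let $\mathscr H_K$ be its RKHS, which is separable. With $K_x=K(x,\cdot)$, we have $f(x)=\langle f,K_x\rangle_K$.

*Assumption 1:* $0<c_K\triangleq\sup_xK(x,x)<\infty$.

Fix a reference measure $\nu$ with $0<\nu(\mathscr X)\le1$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Let $S:\mathscr H_K\to L^2(\nu)$ be the canonical map, and put

$$R=S^*S=\int K_x\otimes K_x\,\mathrm d\nu,\qquad L=SS^*.$$

Then $\|f\|_\nu=\|R^{1/2}f\|_K$. The nonzero eigenvalues of $R$ are $c_K\ge\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenvectors $e_j$.

### B. Problem Formulation

The observations are

$$y_k=f^\star(x_k)+v_k,\quad k\ge0,$$

where $(x_k,v_k)$ is adapted to a filtration $\{\mathcal F_k\}$ and $\mathcal F_{-1}$ is trivial. The stream is called *independent* if each $(x_k,v_k)$ is independent of $\mathcal F_{k-1}$. Denote $H_k=K_{x_k}\otimes K_{x_k}$, $\Sigma_k=\mathbb EH_k$ and $\Sigma_{j|k}=\mathbb E[H_j|\mathcal F_k]$.

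*Assumption 2:* $\mathbb E[v_k|\mathcal F_{k-1},x_k]=0$ and $\mathbb E[v_k^2|\mathcal F_{k-1},x_k]\le1$ a.s.

*Assumption 3:* $f^\star=L^rg^\star$ in $L^2(\nu)$, where $\|g^\star\|_\nu\le1$ and $0<r\le1$.

For $r<1/2$, the target need not belong to $\mathscr H_K$.

### C. Regularization Path and Stochastic Gradient Algorithm

For $\lambda>0$, let $f^\lambda=(R+\lambda I)^{-1}S^*f^\star$. Since $f^\star-Sf^\lambda=\lambda(L+\lambda I)^{-1}f^\star$, we have

$$\|f^\star-f^\lambda\|_\nu\le\lambda^r,\qquad \lambda f^\lambda=S^*(f^\star-Sf^\lambda).\tag{1}$$

We study the algorithm of [3], [8] and [9],

$$f_{k+1}=f_k-a_k\big((f_k(x_k)-y_k)K_{x_k}+\lambda_kf_k\big),\qquad f_0=0.\tag{2}$$

The sequence $\{(a_k,\lambda_k)\}$ is called the *tuning*.

*Condition 1:* The tuning is deterministic, $a_k\ge0$, $\lambda_k\ge0$ and $a_k(c_K+\lambda_k)\le1$.

This is the usual restriction that makes $I-a_k(H_k+\lambda_kI)$ a positive contraction. It allows $\lambda_k=0$, non-monotone schedules and dependence on the horizon.

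## III. MAIN RESULTS

*Condition 2 (two-sided P.E. condition):* There are an integer $h\ge1$ and a number $\kappa\ge1$ such that, for all $k\ge0$ and $g\in\mathscr H_K+\mathbb Rf^\star$,

$$\|g\|_\nu^2\le\frac1h\sum_{j=k}^{k+h-1}\mathbb E[g^2(x_j)|\mathcal F_{k-1}]\le\kappa\|g\|_\nu^2\quad\text{a.s.}$$

*Remark 1:* If $f^\star\in\mathscr H_K$, the condition reads $R\le h^{-1}\sum_j\Sigma_{j|k-1}\le\kappa R$. It holds for every target if the window-averaged conditional law of the inputs has a $\nu$-density in $[1,\kappa]$. When $R$ has infinite rank, it implies the eigenvalue-wise P.E. condition of [8]. Thus we assume more than [8] about excitation, and nothing further about dependence or drift. We measure the error in $L^2(\nu)$, whereas [8] and [9] use the norm of $\mathscr H_K$.

Fix $K,\nu,r,\kappa,h$, and define the best worst-case error of the algorithm by

$$\mathcal E_n^{\rm dep}=\inf_{\rm tunings}\ \sup_{\rm targets,\ streams}\mathbb E\|f_n-f^\star\|_\nu^2 .$$

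The infimum is subject to Condition 1, and the supremum to Assumptions 2-3 and Condition 2. Define $\mathcal E_n^{\rm ind}$ in the same way with independent streams only.

For $\vartheta\in(\theta,1)$ and $s>0$, denote

$$Q(s)=s^{\vartheta}R(I+c_\kappa sR)^{-1},\qquad c_\kappa=\tfrac12(1+\sqrt\kappa)^2 .$$

The following lemma is the source of the number $\theta$.

*Lemma 1:* Let $\eta=\frac12(\vartheta-\theta)(1-\sqrt\theta)$. If $R\le T\le\kappa R$, then, for all $d\in\mathscr H_K$ and $s>0$,

$$\langle d,Q'(s)d\rangle_K+2\langle Q(s)d,Td\rangle_K\ge\eta s^{\vartheta-1}\|d\|_\nu^2 .\tag{3}$$

*Theorem 1:* Suppose that Assumption 1 holds and $r\in(\theta/2,1]$.

(i) We have

$$\mathcal E_n^{\rm dep}\le n^{-\frac{2r-\theta}{2r+1}+o(1)}.$$

This bound is achieved by $\lambda_k=(k+1)^{-1/(2r+1)}$ and $a_k=a(k+1)^{-2r/(2r+1)}\log^2(k+2)$, for any $a>0$ such that Condition 1 holds.

(ii) If $\mu_j=\mathcal O(j^{-b})$ with $b>1$, then

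$$\mathcal E_n^{\rm ind}\le n^{-\frac{2r-\theta}{D}+o(1)},\qquad D\triangleq\max\{1,\ 2r,\ 2r-\theta+1/b\}.$$

*Remark 2:* The tuning in (i) does not use $n$, $\kappa$ or $h$. For $\kappa=1$ and $r\ge1/2$, the two exponents reduce to those of [3] and [5], respectively.

Neither exponent can be improved.

*Theorem 2:* Let $\kappa>1$, and let $\mu_1\ge\mu_2\ge\cdots>0$ be summable with $\mu_{j+1}/\mu_j\to1$. There are a Mercer kernel on $[0,1]$ and a probability measure $\nu$ such that $R$ has these eigenvalues and the following statements hold for every $h\ge1$.

(i) If $r\in(\theta/2,1]$, then $\mathcal E_n^{\rm dep}=n^{-\frac{2r-\theta}{2r+1}+o(1)}$.

(ii) If $r\in(\theta/2,1]$ and $\mu_j\asymp j^{-b}$, then $\mathcal E_n^{\rm ind}=n^{-\frac{2r-\theta}{D}+o(1)}$.

(iii) If $r\in(0,\theta/2)$, then $\inf_n\mathcal E_n^{\rm ind}>0$.

*Remark 3:* The theorem separates the costs of non-stationarity and dependence. For independent data with $D=2r-\theta+1/b$, non-stationarity costs exactly $\theta/2$ units of regularity. For dependent data, the benefit of polynomial eigenvalue decay also disappears, however close $\kappa$ is to 1. For example, let $r=1/2$, $b=2$ and $\kappa=9$. The exponent is $2/3$ for i.i.d. data, $3/5$ for independent data and $3/8$ for dependent data.

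The streams in the proof depend on $n$ and on the tuning. Part (i) uses inputs correlated with past noise, which is allowed in [9] but not in [8]. For dependent inputs that are independent of the noise, the exponent lies between those in (i) and (ii), and we do not determine it.

We now turn to a standard kernel. On the circle $\mathbb R/2\pi\mathbb Z$, consider the Sobolev kernel

$$K(x,x')=1+2\sum_{j\ge1}j^{-b}\cos j(x-x'),\qquad b>1.\tag{4}$$

For this kernel, the operator $L$, the norms $\|\cdot\|_p$ and all densities refer to the uniform probability measure. An independent stream satisfying Assumption 2 is called *$\delta$-uniform* if every input has a density with values in $[1-\delta,1+\delta]$. Such a stream satisfies Condition 2 with $\kappa=\frac{1+\delta}{1-\delta}$, for $\nu$ equal to $1-\delta$ times the uniform measure.

*Theorem 3:* Consider the kernel (4), and let $\delta\in(0,1/2]$.

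(i) For each $r\in(0,1]$, there are $\omega\in(0,r]$ and $c>0$ with the following property. For every $n\ge1$ and every tuning satisfying Condition 1, some $\delta$-uniform stream and some target satisfying Assumption 3 give

$$\mathbb E\|f_n-f^\star\|_2^2\ge c\,n^{-\frac{2r-\omega}{2r-\omega+1/b}} .$$

(ii) There is $\alpha\in(0,1)$ with the following property. Let an infinite tuning satisfy Condition 1 and $\sum_ka_k=\infty$, with $\lambda_k$ nonincreasing and tending to zero. Then there is one $\delta$-uniform stream, with zero noise and with input laws converging weakly to the uniform law, such that

$$\limsup_{n\to\infty}\mathbb E\|f_n-f^\star\|_2^2=\infty$$

for all $f^\star$ in a dense $G_\delta$ subset of the Hölder space $C^\alpha$.

*Remark 4:* The exponent in (i) is strictly smaller than $2r/(2r+1/b)$. For (ii), note that $C^\alpha$ lies in the range of $L^r$ when $r<\alpha/b$. With exactly uniform inputs, the tuning of Theorem 1(i) therefore learns every target in $C^\alpha$. Density fluctuations of one percent can make the same algorithm diverge, even though the marginals converge.

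## IV. PROOFS OF MAIN RESULTS

### A. Upper Bounds

**Proof of Lemma 1.** Let $X=c_\kappa sR(I+c_\kappa sR)^{-1}$, so that $0\le X\le I$. Then

$$Q(s)=c_\kappa^{-1}s^{\vartheta-1}X,\qquad Q'(s)=s^{\vartheta-1}R(I-X)(\vartheta I-X).$$

Write $T=R^{1/2}BR^{1/2}$ with $I\le B\le\kappa I$. Put $w=R^{1/2}d$ and $Y=\frac{1+\vartheta}2I-B/c_\kappa$. By expansion, the left side of (3) equals

$$s^{\vartheta-1}\big(\|Xw-Yw\|_K^2+\vartheta\|w\|_K^2-\|Yw\|_K^2\big).$$

Since $1/c_\kappa=(1-\sqrt\theta)^2/2$ and $\kappa/c_\kappa=(1+\sqrt\theta)^2/2$, we have $\|Y\|\le\sqrt\theta+(\vartheta-\theta)/2$. Using $\vartheta-\theta\le2(1-\sqrt\theta)$, we obtain

$$\vartheta-\|Y\|^2\ge(\vartheta-\theta)\big(1-\sqrt\theta-\tfrac14(\vartheta-\theta)\big)\ge\eta.\qquad\blacksquare$$

The same formulas, together with $\mathrm dX/\mathrm ds=X(I-X)/s$, give

$$\|Q(s)\|\le s^{\vartheta-1},\quad \|Q(s)d\|_\nu\le s^{\vartheta-1}\|d\|_\nu,\quad |\langle d,Q''(s)d\rangle_K|\le Cs^{\vartheta-2}\|d\|_\nu^2.\tag{5}$$

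*Lemma 2:* Suppose that Assumptions 1-2 and Condition 2 hold, with conditional noise variance at most $\sigma^2$. For $\vartheta\in(\theta,1)$, there are $\varepsilon_0,C>0$, depending only on $\vartheta,\kappa,h,c_K$, with the following property.

Start (2) at time $m$ from any square integrable $\mathcal F_{m-1}$-measurable $f_m$. Let $[m,n)$ consist of consecutive blocks of length $h$. On this interval, assume that $0<a_k\le\bar a\le\varepsilon_0$, that $\lambda\le\lambda_k\le2\lambda$ for some $\lambda\in(0,1]$, and that any two gains in one block have ratio at most $1+\varepsilon_0$.

Put $d_k=f_k-f^\lambda$, $\zeta=\|f^\star-f^\lambda\|_\nu$ and $t=\sum_{k=m}^{n-1}a_k$. Then, for every $s_*\ge1$,

$$\mathbb E\langle d_n,Q(s_*)d_n\rangle_K\le(s_*+t)^{\vartheta-1}e^{-2\lambda t}\,\mathbb E\|d_m\|_K^2+C\lambda^{-\vartheta}(\zeta^2+\sigma^2\bar a).\tag{6}$$

**Proof.** By separability, Condition 2 also applies to $\mathcal F_{k-1}$-measurable random functions. In particular,

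$$\mathbb Eg^2(x_j)\le h\kappa\,\mathbb E\|g\|_\nu^2\quad\text{if } g \text{ is } \mathcal F_{j-1}\text{-measurable}.\tag{7}$$

We have $d_{j+1}=(1-a_j\lambda_j)d_j+a_j\xi_j$, where

$$\xi_j=\big((f^\star-f^\lambda-d_j)(x_j)+v_j\big)K_{x_j}-\lambda_jf^\lambda.$$

By (1), $|\langle z,\lambda_jf^\lambda\rangle_K|\le2\zeta\|z\|_\nu$ for every $z\in\mathscr H_K$. Together with (7), this gives $\mathbb E\|\xi_j\|_K^2\le C(\mathbb E\|d_j\|_\nu^2+\zeta^2+\sigma^2)$.

Let $s_k=s_*+\sum_{j=k}^{n-1}a_j$ and $V_k=\mathbb E\langle d_k,Q(s_k)d_k\rangle_K$. Fix a block $[k,k+h)$, and denote

$$s=s_{k+h},\qquad A=s_k-s,\qquad \rho^2=\mathbb E\|d_k\|_\nu^2.$$

We may assume that $A\le h\varepsilon_0\le1$. Induction over the $h$ steps of the block yields

$$\mathbb E\|\xi_j\|_K^2\le C(\rho+\zeta+\sigma)^2,\qquad \mathbb E\|d_j-d_k\|_\nu^2\le CA^2(\rho+\zeta+\sigma)^2.\tag{8}$$

Write $d_{k+h}=\pi(d_k+\Delta)$, where $\pi=\prod_j(1-a_j\lambda_j)$ and $\Delta=\sum_ja'_j\xi_j$, with $j$ ranging over the block. The deterministic coefficients satisfy $|a'_j-A/h|\le C\varepsilon_0A$ and $1-C\varepsilon_0\le\pi\le e^{-\lambda A}$.

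Put $z=Q(s)d_k$. Assumption 2 gives $\mathbb E[z(x_j)v_j]=0$. Hence (5), (7), (8) and the Cauchy-Schwarz inequality imply

$$\big|\mathbb E\langle z,\xi_j\rangle_K+\mathbb E[z(x_j)d_k(x_j)]\big|\le Cs^{\vartheta-1}\rho\big(\zeta+A(\rho+\sigma)\big),$$

as well as $|\mathbb E[z(x_j)d_k(x_j)]|\le Cs^{\vartheta-1}\rho^2$. With $T=h^{-1}\sum_j\Sigma_{j|k-1}$, it follows that

$$\mathbb E\langle z,\Delta\rangle_K\le-A\,\mathbb E\langle z,Td_k\rangle_K+CAs^{\vartheta-1}(\varepsilon_0\rho^2+\rho\zeta+A\rho\sigma).$$

Moreover, $\mathbb E\langle\Delta,Q(s)\Delta\rangle_K\le CA^2s^{\vartheta-1}(\rho+\zeta+\sigma)^2$. Since $R\le T\le\kappa R$ a.s., Taylor's formula, (5) and Lemma 1 give

$$\mathbb E\langle d_k,Q(s)d_k\rangle_K-2A\,\mathbb E\langle z,Td_k\rangle_K\le V_k-(\eta-CA)As^{\vartheta-1}\rho^2.$$

Insert these three bounds into the expansion of $V_{k+h}$. For $\varepsilon_0$ small enough, Young's inequality gives

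$$V_{k+h}\le e^{-2\lambda A}V_k+CAs^{\vartheta-1}(\zeta^2+\sigma^2\bar a).$$

Now iterate over the blocks. Since $A\le1\le s$ and $\lambda\le1$,

$$\sum_{\rm blocks}As^{\vartheta-1}e^{-2\lambda(s-s_*)}\le C\int_0^\infty u^{\vartheta-1}e^{-2\lambda u}\,\mathrm du\le C\lambda^{-\vartheta}.$$

Bounding $V_m$ by (5) proves (6). $\blacksquare$

**Proof of Theorem 1.** Note that $Q(1)\ge R/(1+c_\kappa c_K)$.

(i) For large $n$, take $m\in[n/2,n/2+h]$ such that $h$ divides $n-m$, and put $\lambda=n^{-1/(2r+1)}$. Lemma 2 applies with $\bar a\le C\lambda^{2r}\log^2n$ and $\lambda t\ge c\log^2n$.

Condition 1 gives $\|f_{k+1}\|_K\le\|f_k\|_K+C|y_k|$, and (7) gives $\mathbb Ey_k^2\le C$. With (1), this shows that $\mathbb E\|d_m\|_K^2\le Cn^2$. The first term of (6) is therefore negligible, and

$$\mathbb E\|f_n-f^\star\|_\nu^2\le C\lambda^{2r-\vartheta}\log^2n.$$

Letting $\vartheta\downarrow\theta$ proves (i).

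(ii) Let $q=\lceil\log_2n\rceil$, $M=h\lfloor n/(h(q+1))\rfloor$ and $n_i=n-(q+1-i)M$ for $0\le i\le q+1$. Put

$$\bar a=n^{1/D-1}/\log n,\qquad \lambda_k=\lambda=n^{-1/D}\log^4n .$$

Take $a_k=0$ for $k<n_0$, and $a_k=2^{-i}\bar a$ on $[n_i,n_{i+1})$. Condition 1 holds for large $n$.

By linearity, $f_k=f_k^0+N_k$, where $f_k^0$ is the output with zero noise and $N_k$ is the output with zero target. Since $\lambda\bar aM\ge c\log^2n$, Lemma 2 with $\sigma=0$ gives $\mathbb E\|f_n^0-f^\star\|_\nu^2\le C\lambda^{2r-\vartheta}$ for each $\vartheta\in(\theta,1)$. This is of the required order, so it remains to bound $N_n$.

Let $\Gamma_k=\mathbb E[N_k\otimes N_k]$, $\hat P_k=I-a_k(H_k+\lambda_kI)$ and $P_k=\mathbb E\hat P_k$. By independence,

$$\Gamma_{k+1}=\mathbb E[\hat P_k\Gamma_k\hat P_k]+a_k^2\,\mathbb E[v_k^2H_k].\tag{9}$$

Since $\hat P_k^2\le I-a_kH_k$, induction gives $\Gamma_k\le\bar aI$. Next,

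$$N_{k+1}=P_kN_k+a_k\xi_k,\qquad \xi_k\triangleq(v_k-N_k(x_k))K_{x_k}+\Sigma_kN_k.$$

Here $\xi_k$ is a martingale difference with $\mathbb E[\xi_k\otimes\xi_k]\le(1+\bar ac_K)\Sigma_k\le2\Sigma_k$.

Put $\Phi_k=P_{n-1}\cdots P_k$, $\Phi_n=I$ and $Z_k=\operatorname{tr}(\Phi_k^*R\Phi_k)$. Because $a_k\Sigma_k\le I-P_k^2$,

$$\mathbb E\|N_n\|_\nu^2\le2\sum_ka_k(Z_{k+1}-Z_k)\le2\sum_{i=0}^q2^{-i}\bar aZ_{n_{i+1}}.\tag{10}$$

Fix $\gamma$ with $\max\{\theta,1/b\}<\gamma<1$. For $i<q$, let $m=n_{i+1}$ and $t=\sum_{k=m}^{n-1}a_k\ge2^{-i-1}\bar aM$. The vector $\Phi_md$ is the mean output of (2) started from $d$ at time $m$, with zero target and zero noise. Apply Lemma 2 with $\vartheta=\gamma$ and $s_*=c_K/\mu_j$. By Jensen's inequality,

$$\mu_j\langle\Phi_md,e_j\rangle_K^2\le C\mu_j^\gamma t^{\gamma-1}\|d\|_K^2 .$$

Since $\sum_j\mu_j^\gamma<\infty$, we get $Z_m=\sum_j\mu_j\|\Phi_m^*e_j\|_K^2\le Ct^{\gamma-1}$. Also $Z_n=\operatorname{tr}R$. Hence (10) is at most

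$$CM^{-1}(\bar aM)^\gamma+C/n\le n^{\gamma/D-1+o(1)}.$$

Let $\gamma\downarrow\max\{\theta,1/b\}$ and use $D\ge2r-\theta+\max\{\theta,1/b\}$. $\blacksquare$

### B. Lower Bounds

We first record three estimates that hold for any tuning satisfying Condition 1. Fix $n$, and put

$$\ell_k=a_k\lambda_k,\qquad \ell_{-1}=1,\qquad \tilde a_k=a_k/(1-\ell_k)\le1/c_K.$$

Let $m$ be the least integer in $[0,n]$ with $\sum_{k=m}^{n-1}\ell_k\le1/2$. For $m\le k\le n$ and $t\ge0$, we now denote

$$\pi_k=\prod_{i=m}^{k-1}(1-\ell_i),\quad s_k=\sum_{i=k}^{n-1}\tilde a_i,\quad \tau=s_m,\quad F(t)=\sum_{m\le i\le n,\ s_i\le t}\ell_{i-1}.$$

The number $\tau$ measures the memory of the algorithm. We have $\pi_k\in[1/2,1]$, $\tau\le n/c_K$, $F(\tau)>1/2$, and $\tilde a_k\le2a_k$ on $[m,n)$. Since $1-u\ge4^{-u}$ on $[0,1/2]$,

$$\prod_{i=k}^{k'-1}(1-\ell_i-a_i\mu)\ge\tfrac12\,4^{-\mu(s_k-s_{k'})},\qquad m\le k\le k'\le n,\quad 0\le\mu\le c_K/2.\tag{11}$$

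The relative bias in an eigendirection with eigenvalue $\mu$ is given by

$$B_0(\mu)=1,\qquad B_{k+1}(\mu)=(1-\ell_k-a_k\mu)B_k(\mu)+\ell_k.$$

Expand this recursion into nonnegative terms and use (11). For $\mu\le\min\{1/t,c_K/2\}$, we get

$$B_n(\mu)\ge\frac{F(t)}8,\qquad B_k(\mu)\ge\frac{F(t)-F(t')}8\quad\text{if } s_k\le t'\le t.\tag{12}$$

Finally, consider an independent stream with $f^\star=0$ and $v_k^2=1$. Then (9) gives

$$\Gamma_{k+1}\ge P_k\Gamma_kP_k+a_k^2\Sigma_k.\tag{13}$$

Suppose that $k\ge m$ and that $\Sigma_i=\sum_jt_je_j\otimes e_j$ for all $i<k$, where $t_j\le c_K/2$. Then (11), (13) and the Cauchy-Schwarz inequality give

$$\Gamma_k\ge\frac{(\tau-s_k)^2}{256\,n}\sum_{j:\ t_j\tau\le1}t_j\,e_j\otimes e_j.\tag{14}$$

*The kernel for Theorem 2.* Choose $\chi_j\in(0,1]$ with $\chi_1=1$, $\chi_j\to0$ and $\sum_j\mu_j/\chi_j<\infty$. Let

$$M^2=2\kappa\sum_j\mu_j/\chi_j,\qquad \mathscr E=\Big\{z\in\ell^2:\sum_jz_j^2/\chi_j\le M^2\Big\}.$$

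The set $\mathscr E$ is compact and convex. By the Hahn-Mazurkiewicz theorem, there is a continuous surjection $\phi:[0,1]\to\mathscr E$. Put $K(x,x')=\langle\phi(x),\phi(x')\rangle$. We identify $\mathscr H_K$ with $\ell^2$ and $K_x$ with $\phi(x)$, and we have $c_K=M^2$. Let $R=\operatorname{diag}(\mu_j)$ and $\Xi=\operatorname{diag}(\chi_j)$.

Every $T$ with $R\le T\le\kappa R$ is the covariance operator of an input law. Indeed, $\Xi^{-1/2}(T-\mu_1e_1\otimes e_1)\Xi^{-1/2}$ defines a positive operator of trace at most $M^2/2$. Let $(t_i,z_i)$ be its eigenvalues and orthonormal eigenvectors. Draw the feature $\phi(x)$ as follows:

- with probability $1/2$, take $\sqrt{2\mu_1}\,e_1$ and call the draw *marked*;
- with probability $t_i/M^2$, take $M\Xi^{1/2}z_i$;
- with the remaining probability, take $0$.

All these vectors lie in $\mathscr E$, and their second moment is $T$. Let $\nu$ be the law obtained for $T=R$.

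Denote $\delta=\frac{\kappa-1}{\kappa+1}$ and $\bar R=\frac{1+\kappa}2R$. The eigenvalues of $\bar R$ satisfy $\bar\mu_j\le c_K/2$. For $0<t\le\tau$, let $k(t)$ be the first $k\ge m$ with $s_k\le t/2$. The next lemma constructs the burst.

*Lemma 3:* Let $0<\vartheta<\theta$. There are $t_0,c>0$, independent of $n$ and the tuning, with the following property. For each $t\in[t_0,\tau]$, there are vectors $W_k,U_k$, $k(t)\le k\le n$, in the span of $\{e_j:j\ge2,\ \bar\mu_j>1/t\}$, such that $W_{k(t)}=0$ and

$$W_{k+1}=W_k-\tilde a_k\bar R(W_k+U_k),\qquad \|U_k\|^2\le\delta^2(\|W_k\|^2+1),\qquad \|W_n\|^2\ge ct^\vartheta .$$

**Proof.** Let $\beta=\sqrt{1-\delta^2}$, so that $\theta=\frac{1-\beta}{1+\beta}$ and $\delta^2=\theta(1+\beta)^2$. The function

$$\psi(z)=(1+(1+\beta)z)e^{-\beta z}$$

satisfies $\psi-\psi'=(1+\beta)^2ze^{-\beta z}$. Evaluating the gamma integrals gives

$$\int_0^\infty z^{\vartheta-1}\big(\delta^2\psi^2-(\psi'-\psi)^2\big)\mathrm dz=\frac{\Gamma(\vartheta)(1+\beta)^2}{(2\beta)^\vartheta(1-\theta)}(\theta-\vartheta)(1-\theta+\vartheta)>0.$$

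After multiplication by a smooth cutoff, we may assume that $\psi$ vanishes on $[Z,\infty)$ for some $Z\ge1$, and that

$$I_2\triangleq\int_0^\infty(\psi'-\psi)^2\,\mathrm d(z^\vartheta)<\delta^2I_1,\qquad I_1\triangleq\int_0^\infty\psi^2\,\mathrm d(z^\vartheta).$$

Fix $j_0\ge2$. For $j\ge j_0$, put $c_j=(\bar\mu_j^\vartheta-\bar\mu_{j+1}^\vartheta)^{1/2}$ and

$$W_{k,j}=c_j\psi(\bar\mu_js_k),\qquad U_{k,j}=c_j\frac{\psi(\bar\mu_js_k)-\psi(\bar\mu_js_{k+1})}{\tilde a_k\bar\mu_j}-W_{k,j}.$$

The quotient is read as a derivative if $\tilde a_k=0$, and the coordinates $j<j_0$ are zero. The required recursion holds exactly.

Suppose that $s_k\ge s^\circ\triangleq Z/\bar\mu_{j_0}$. The points $z_j=\bar\mu_js_k$, $j\ge j_0$, decrease to zero from a value at least $Z$, and $s_k^\vartheta c_j^2=z_j^\vartheta-z_{j+1}^\vartheta$. Since $\bar\mu_{j+1}/\bar\mu_j\to1$, their mesh on $[0,Z]$ tends to zero as $j_0\to\infty$, uniformly in $s_k$. The difference quotient is within $C\bar\mu_{j_0}$ of $\psi'(z_j)$, and it vanishes if $z_j>Z+1$. By convergence of Riemann-Stieltjes sums,

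$$s_k^\vartheta\|W_k\|^2\to I_1,\qquad s_k^\vartheta\|U_k\|^2\to I_2\qquad(j_0\to\infty),$$

uniformly over the tuning and over $s_k\ge s^\circ$. Fix $j_0$ so that $\|U_k\|\le\delta\|W_k\|$ and $\|W_k\|^2\ge I_1s_k^{-\vartheta}/2$ whenever $s_k\ge s^\circ$.

Now delete the coordinates with $\bar\mu_j<4Z/t$. This does not increase $\|U_k\|$, and it lowers $\|W_k\|^2$ by at most $C_1t^{-\vartheta}$, where $C_1=\|\psi\|_\infty^2(4Z)^\vartheta$. For $t_0$ large, we have $s_{k(t)}\ge t/4\ge s^\circ$, and so $W_{k(t)}=0$.

Let $k_1$ be the last index with $s_k\ge s^\circ$. Since $s_{k_1}\le s^\circ+1/c_K$, we have $\|W_{k_1}\|^2\ge c$ for $t_0$ large. From $k_1$ on, replace $U_k$ by zero and define $W_k$ by the recursion. Up to time $n$, each coordinate is then multiplied by at least $4^{-Z-1}$. Dividing all vectors by $(C_1t^{-\vartheta})^{1/2}$ completes the proof. $\blacksquare$

**Proof of Theorem 2.** In view of Theorem 1, only the lower bounds are needed. We construct streams with $h=1$. By the tower property, they satisfy Condition 2 for every $h$. From time $n$ on, the inputs are drawn from $\nu$. Fix the tuning and $\vartheta\in(0,\theta)$, and let $\mathcal R^{\rm ind}\le\mathcal R^{\rm dep}$ be the two worst-case errors of this tuning.

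*Step 1: reduction to a control problem.* Let $\epsilon_k$ be i.i.d. fair signs. For $f^\star\in\mathscr H_K$, consider $w_0=R^{1/2}f^\star$ and

$$w_{k+1}=(1-\ell_k)w_k-a_k\bar R(w_k+u_k)+\ell_kR^{1/2}f^\star-\frac{\mu_1}{\sqrt2}a_k\epsilon_ke_1,\tag{15}$$

where the control $u_k$ is a function of $\epsilon_0,\dots,\epsilon_{k-1}$ with $\|u_k\|\le\delta\|w_k\|$.

A multiple of a reflection provides a self-adjoint $\Delta_k$ with $\|\Delta_k\|\le\delta$ and $\Delta_kw_k=u_k$. The operator $T_k=\bar R^{1/2}(I+\Delta_k)\bar R^{1/2}$ then lies between $R$ and $\kappa R$.

Given the whole sequence $\epsilon$, draw the inputs $x_k$ independently from the laws constructed for $T_k$. Set $v_k=\epsilon_k$ if the draw is marked, and let $v_k$ be a fresh fair sign otherwise. Let $\mathcal F_k$ be generated by all variables up to time $k$. Given $\mathcal F_{k-1}$ and $x_k$, the noise $v_k$ is a fair sign, and $\Sigma_{k|k-1}=T_k$. Hence Assumption 2 and Condition 2 hold.

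Since $\mathbb E[v_kK_{x_k}|\epsilon]=\sqrt{\mu_1/2}\,\epsilon_ke_1$, induction in (2) gives $w_k=R^{1/2}\mathbb E[f^\star-f_k|\epsilon]$. Therefore

$$\mathbb E\|f_n-f^\star\|_\nu^2\ge\mathbb E\|w_n\|^2 .$$

If the last term of (15) is omitted and the controls are deterministic, the same construction gives an independent stream with $w_k=R^{1/2}\mathbb E[f^\star-f_k]$.

*Step 2: amplification.* For $t\ge t_0$, let $J=J(t)$ be the least index with $\bar\mu_J\le1/t$. After enlarging $t_0$, we have $J\ge2$ and $\bar\mu_J\ge1/(2t)$.

Let $t\le\tau$, let $f^\star$ be a multiple of $e_J$, and let $w_{k(t)}$ lie in the span of $e_1$ and $e_J$. Suppose that, with zero control from $k(t)$ on, $|w_{k,J}|\ge A$ for $k(t)\le k\le n$, where $A\ge0$ is known at time $k(t)$.

Use instead the control $u_k=A\pi_kU_k$. It leaves coordinates $1$ and $J$ unchanged, and adds the orthogonal component $A\pi_kW_k$ to $w_k$. By Lemma 3,

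$$\|u_k\|^2\le\delta^2(A^2\pi_k^2\|W_k\|^2+A^2)\le\delta^2\|w_k\|^2.$$

The control is therefore permitted, and it yields

$$\|w_n\|^2\ge cA^2t^\vartheta.\tag{16}$$

*Step 3: bias.* We use independent streams. For $t\in[t_0,\tau]$, take $f^\star=\mu_J^{r-1/2}e_J$, which satisfies Assumption 3. With zero control, $w_k=\mu_J^rB_k(\bar\mu_J)e_J$. By (12) and (16),

$$\mathcal R^{\rm ind}\ge ct^{\vartheta-2r}\big(F(t)-F(t/2)\big)^2.$$

Taking $J=J(t_0)$ and zero control throughout also gives $\mathcal R^{\rm ind}\ge cF(t_0)^2$. Summing over the values $t=2^{-i}\tau\ge t_0$, $i\ge0$, we obtain

$$\tfrac12<F(\tau)\le C\sqrt{\mathcal R^{\rm ind}}\Big(1+\sum_tt^{r-\vartheta/2}\Big).$$

If $r<\theta/2$, choose $\vartheta\in(2r,\theta)$. The sum is then bounded, which proves (iii). If $r>\theta/2$, we get

$$\mathcal R^{\rm ind}\ge c(1+\tau)^{\vartheta-2r}.\tag{17}$$

This suffices when $\tau<t_0$. From now on, let $\tau\ge t_0$, $J=J(\tau)$, $k_0=k(\tau)$ and $f^\star=0$.

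*Step 4: noise with independent inputs.* Suppose that $\mu_j\asymp j^{-b}$. If $\Sigma_k=\bar R$ for all $k<n$, then (14) gives

$$\mathcal R^{\rm ind}\ge c\frac{\tau^2}n\sum_{j\ge J}\mu_j^2\ge c\frac{\tau^{1/b}}n.$$

Alternatively, use $\bar R$ only before $k_0$. By (14), $\Gamma_{k_0}\ge c(\tau/n)\,e_J\otimes e_J$. From $k_0$ on, use the deterministic operators $T_k$ that Steps 1 and 2 produce for the noiseless trajectory started from $w_{k_0}=R^{1/2}e_J$. By (11), we may take $A=\sqrt{\mu_J}/8$. Then (16) gives $\|R^{1/2}P_{n-1}\cdots P_{k_0}e_J\|^2\ge c\tau^{\vartheta-1}$, and (13) gives $\mathcal R^{\rm ind}\ge c\tau^\vartheta/n$.

Together with (17), these bounds show that

$$\mathcal R^{\rm ind}\ge c\max\big\{\tau^{\vartheta-2r},\ \tau^{\max\{\vartheta,1/b\}}/n\big\}.$$

Minimizing over $\tau\le n/c_K$ and letting $\vartheta\uparrow\theta$ proves (ii).

*Step 5: noise with dependent inputs.* In (15), take $u_k=0$ for $k<m$, and $u_k=-\delta|w_{k,1}|e_J$ for $m\le k<k_0$. This control turns the fluctuation of the first coordinate into a one-signed drift of coordinate $J$. By (11),

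$$w_{k_0,J}\ge\frac c\tau\sum_{k=m}^{k_0-1}\tilde a_k|w_{k,1}|.$$

Split $[m,k_0)$ into consecutive groups $\mathcal G_1,\dots,\mathcal G_q$, each with $\sum\tilde a_k\in[1/c_K,2/c_K]$, and a remainder with $\sum\tilde a_k<1/c_K$. For $t_0$ large, $q-1\ge c\tau$.

The variable $w_{k,1}$ is a linear combination of the signs with deterministic coefficients. For $i\in\mathcal G_l$ and $k\in\mathcal G_{l+1}$, the coefficient of $\epsilon_i$ has modulus at least $c\tilde a_i$, by (11). The Khintchine and Cauchy-Schwarz inequalities give

$$\mathbb E|w_{k,1}|\ge c\Big(\sum_{i\in\mathcal G_l}\tilde a_i^2\Big)^{1/2}\ge c|\mathcal G_l|^{-1/2}.$$

By convexity, $\sum_{l<q}|\mathcal G_l|^{-1/2}\ge(q-1)^{3/2}n^{-1/2}$. Thus $\mathbb Ew_{k_0,J}\ge c\sqrt{\tau/n}$.

Apply Step 2 with $A=w_{k_0,J}/8$. Together with (17), this gives

$$\mathcal R^{\rm dep}\ge c\max\{\tau^{\vartheta-2r},\ \tau^{\vartheta+1}/n\}\ge c\,n^{-\frac{2r-\vartheta}{2r+1}}.$$

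Letting $\vartheta\uparrow\theta$ proves (i). $\blacksquare$

### C. Sobolev Kernels

Consider the kernel (4), for which $c_K\ge3$, and let $\delta$ be as in Theorem 3. For an independent stream with densities $p_k$, the mean error $w_k=f^\star-\mathbb Ef_k$ satisfies

$$w_{k+1}=(1-\ell_k)w_k-a_kL(p_kw_k)+\ell_kf^\star.\tag{18}$$

Denote $G=(1+\delta^2/128)^{1/2}$.

*Lemma 4:* There is $\Lambda_0=\Lambda_0(b,\delta)\ge4$ with the following property. Let $\Lambda\ge\Lambda_0$ and $q\ge1$ be integers, and let $N$ be a positive multiple of $\Lambda^q$. For $k_0\le k<n$, consider

$$W_{k+1}=W_k-\tilde a_kL(p_kW_k)+z_k\sin Nx,\qquad W_{k_0}=A_0\sin Nx,$$

where $A_0>0$, $0\le\tilde a_k\le1/c_K$, $\sum_k|z_k|\le A_0/24$ and $|\sum_k\tilde a_k-3(N/\Lambda)^b|\le1$. Then there are densities $p_k$ with $|p_k-1|\le\delta$ such that $p_k-1$ has no frequencies of modulus below $N\Lambda^{-q}$, and

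$$\|W_n\|_2\ge G^qA_0/2.$$

**Proof.** Put $N_i=N\Lambda^{-i}$. For $1\le i<q$, let $k_i$ be the first index $k\ge k_0$ with $\sum_{j=k}^{n-1}\tilde a_j\le3N_{i+1}^b$, and let $k_q=n$. Stage $i$ is the interval $[k_{i-1},k_i)$. The sum of $\tilde a_k$ over this stage lies in $[N_i^b,4N_i^b]$.

Suppose that $g=W_{k_{i-1}}$ is odd and $2\pi/N_{i-1}$-periodic, as it is for $i=1$. Throughout stage $i$, use

$$p=1-\delta\operatorname{sgn}(g)\sin N_ix.$$

The frequencies of $\operatorname{sgn}(g)$ are nonzero multiples of $N_{i-1}$, so $p$ is a density with the stated frequency property. Since $p$ is even and $2\pi/N_i$-periodic, $W_k$ stays odd and $2\pi/N_i$-periodic.

Compare $W_k$ with $\widetilde W_k=g+\gamma_k\sin N_ix$, where $\gamma_{k_{i-1}}=0$ and

$$\gamma_{k+1}=\gamma_k+\tilde a_kN_i^{-b}(\delta\|g\|_1-\gamma_k).$$

Then $0\le\gamma_k\le\delta\|g\|_1$ and $A_i\triangleq\gamma_{k_i}\ge\delta\|g\|_1/2$. Moreover, $p\widetilde W_k=(\gamma_k-\delta\|g\|_1)\sin N_ix+\varrho_k$, where

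$$\varrho_k=g-\delta(|g|-\|g\|_1)\sin N_ix-\delta\gamma_k\operatorname{sgn}(g)\sin^2N_ix.$$

We have $\|\varrho_k\|_2\le3\|g\|_2$, and all frequencies of $\varrho_k$ have modulus at least $N_{i-1}/2$. The difference $E_k=W_k-\widetilde W_k$ starts from zero and satisfies

$$E_{k+1}=E_k-\tilde a_kL(pE_k)-\tilde a_kL\varrho_k+z_k\sin Nx.$$

The map $E\mapsto L(pE)$ is positive and self-adjoint on the $p$-weighted $L^2$ space, with norm at most $c_K$. Products of the homogeneous steps within the stage are therefore contractions on that space, and have norm at most 2 on $L^2$. Thus

$$\|W_{k_i}-g-A_i\sin N_ix\|_2\le24(2/\Lambda)^b\|g\|_2+2\sum_{{\rm stage}\ i}|z_k|.\tag{19}$$

Let $S_i=\sum_{l\le i}A_l\sin N_lx$. Since $\Lambda\ge4$, expanding the fourth power gives $\|S_i\|_4^4\le3\|S_i\|_2^4$. By Hölder's inequality, $\|S_i\|_1\ge\|S_i\|_2/2$.

We prove by induction that $\|W_{k_i}-S_i\|_2\le\|S_i\|_2/4$. This is clear for $i=0$. If it holds for all $l<i$, then $A_{l+1}\ge\delta\|S_l\|_2/8$, and hence $\|S_{l+1}\|_2\ge G\|S_l\|_2$ for these $l$. Summing (19) gives

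$$\|W_{k_i}-S_i\|_2\le\Big(\frac{30(2/\Lambda)^b}{G-1}+\frac18\Big)\|S_i\|_2.$$

For $\Lambda_0$ large, this closes the induction. Finally, $\|W_n\|_2\ge\frac34G^qA_0/\sqrt2\ge G^qA_0/2$. $\blacksquare$

**Proof of Theorem 3.** (i) Let $\mathcal R$ be the worst-case error of the tuning. Fix an integer $\Lambda\ge\Lambda_0$ with $(3(2/\Lambda)^b)^{r/2}\le10^{-3}$. Put

$$\omega=\min\Big\{r,\frac{2\log G}{b\log\Lambda}\Big\},\qquad \tau_+=\max\{1,\tau\}.$$

Let $t$ maximize $F(t)t^{-r/2}$ on $[1,\tau_+]$. Then $F(t)\ge\frac12(t/\tau_+)^{r/2}$. Choose $q\ge0$ with $\Lambda^q\le t^{1/b}<\Lambda^{q+1}$, and a multiple $N$ of $\Lambda^q$ in $[t^{1/b},2t^{1/b}]$. Take $f^\star=N^{-br}\sin Nx$, which satisfies Assumption 3. We claim that suitable densities give

$$\|w_n\|_2\ge cG^qN^{-br}F(t).\tag{20}$$

If $q=0$, this follows from (12) with uniform inputs.

If $q\ge1$, put $t'=3(N/\Lambda)^b$. Then $1\le t'<t\le\tau$, and maximality gives $F(t')\le10^{-3}F(t)$. Use uniform inputs until the first index $k_0\ge m$ with $s_{k_0}\le t'$. By (12) and (18), $W_k=w_k/\pi_k$ satisfies the recursion of Lemma 4 with

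$$A_0\ge N^{-br}F(t)/16,\qquad \sum_k|z_k|\le2N^{-br}F(t')\le A_0/24.$$

Lemma 4 now gives (20).

Since $G^{2q}\ge ct^\omega$ and $\omega\le r$, it follows that

$$\mathcal R\ge ct^{\omega-2r}F(t)^2\ge ct^{\omega-r}\tau_+^{-r}\ge c\tau_+^{\omega-2r}.$$

If $\tau\ge1$, uniform inputs with fair-sign noise also give $\mathcal R\ge c\tau^{1/b}/n$, by (14). Minimizing the larger of these bounds over $\tau$ proves (i).

(ii) Fix an integer $\Lambda\ge\Lambda_0$ with $\Lambda^b\ge384$, and fix $\alpha\in(0,1)$ with $\Lambda^{2\alpha}<G$. We choose the densities in successive rounds. Suppose that they have been chosen before time $k^\circ$. Take $q$ large, $N=\Lambda^{2q}$ and the test target $f^\star=\sin Nx$.

First consider the algorithm restarted from zero at $k^\circ$. Use uniform inputs until the first $k_0\ge k^\circ$ with $\lambda_{k_0}\le N^{-b}$. Before $k_0$ we have $\lambda_k>N^{-b}$, so induction in (18) gives $w_{k_0}=A_0\sin Nx$ with $A_0\in[1/2,1]$.

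Let $n$ be the first index with $\sum_{k=k_0}^{n-1}\tilde a_k\ge3(N/\Lambda)^b$. Since $\lambda_k$ is nonincreasing, $\sum_{k=k_0}^{n-1}\ell_k\le4\Lambda^{-b}$. Hence $W_k=w_k/\prod_{i=k_0}^{k-1}(1-\ell_i)$ satisfies the hypotheses of Lemma 4, with $\sum_k|z_k|\le8\Lambda^{-b}\le A_0/24$. The densities of that lemma give $\|w_n\|_2\ge G^q/8$.

The true mean output differs from the restarted one by a solution of the homogeneous recursion, whose $\mathscr H_K$ norm does not increase. Since $|f^\star|\le1$, this norm is at most $k^\circ/\sqrt{c_K}$, and the $L^2$ norm is at most $k^\circ$. Also $\|f^\star\|_{C^\alpha}\le3N^\alpha$. The bounded linear map $f^\star\mapsto f^\star-\mathbb Ef_n$ from $C^\alpha$ to $L^2$ therefore has norm at least

$$\frac{G^q/8-k^\circ}{3\Lambda^{2\alpha q}}.$$

In round $i$, choose $q\ge i$ so large that this norm exceeds $i$, and begin the next round at time $n$. By the Banach-Steinhaus theorem, $\sup_n\|f^\star-\mathbb Ef_n\|_2=\infty$ on a dense $G_\delta$ subset of $C^\alpha$. Jensen's inequality gives the asserted divergence. In round $i$, the function $p_k-1$ has no frequencies of modulus below $\Lambda^i$, so the input laws converge weakly to the uniform law. $\blacksquare$

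## V. CONCLUSION

Under two-sided persistence of excitation with ratio $\kappa>1$, and for regularity $r\in(\theta/2,1]$, the last iterate of optimally tuned online regularized learning has worst-case $L^2$ exponent $(2r-\theta)/(2r+1)$. For independent streams with eigenvalues of order $j^{-b}$, the exponent is $(2r-\theta)/\max\{1,2r,2r-\theta+1/b\}$. The upper bounds hold for all bounded Mercer kernels, and a constructed kernel attains them. For periodic Sobolev kernels, any fixed level of density fluctuation keeps the worst-case exponent below the i.i.d. one. The exact exponent for these kernels remains open.
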